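\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\innprod}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Non-injective Bures--Wasserstein barycentres\\ via multiplication operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \cite{zemel2023} that every covariance operator of infinite rank is the unique Bures--Wasserstein barycentre of injective covariance operators. The construction rests on the fact that $1/(1-\cos s)$ is not square integrable. One family of operators covers every sample size $n\ge2$ and the population case.
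\end{abstract}

\section{Introduction}
A Wasserstein barycentre of a collection of probability measures minimises the average squared Wasserstein distance to them. The notion is due to \cite{agueh2011}, who showed that on $\R^d$ the barycentre inherits regularity from the measures being averaged. In particular, nondegenerate centred Gaussian measures have a nondegenerate centred Gaussian barycentre. Its covariance is called the Bures--Wasserstein barycentre of their covariances.

\cite{masarotto2018} developed the theory for covariance operators on a separable Hilbert space, and conjectured that injective covariances have an injective barycentre there too. Their motivation was the existence of optimal maps out of the barycentre, which \cite{masarotto2022} later obtained by other means. The conjecture itself was refuted by \cite{zemel2023}: every covariance $\Sigma$ of infinite rank, however large its kernel, is the barycentre of injective covariances.

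Zemel's proof is the only earlier one that we know of. Its strategy is to find nonnegative operators $T_i$ that average to the identity and make each $T_i\Sigma T_i$ injective. The operators used are $\I\pm(F+F^*)/2$, where $F$ sends the $k$th vector of a suitable basis to the $2k$th. Positivity comes from a norm estimate. Injectivity is reduced to a family of second-order recurrences, which are solved by generating functions and partial fractions. The barycentre property is then quoted from \citet[Theorem 14]{masarotto2018}. This settles the case of two covariances, and the extension to more is left to the reader.

This paper keeps that strategy, but realises the Hilbert space as a space of functions and takes the $T_i$ to be multiplication operators. Positivity is then evident, and injectivity is the divergence of one integral. Translating the multiplier gives a whole circle of admissible operators, so all sample sizes and the population case are handled together. We verify the barycentre property directly, with uniqueness, by expanding a square.

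Besides the strategy, two ingredients have precedents. Our choice of a cosine is related to Zemel's operator, since the real part of a shift becomes multiplication by a cosine under the Fourier sine transform. The expansion of the square is the standard duality argument for barycentres \citep{agueh2011} with quadratic potentials; keeping its remainder term is the idea behind the variance inequality of \cite{chewi2020}.

\textbf{Notation}. Throughout, $H$ is a real separable Hilbert space of infinite dimension, $\I$ is its identity operator, and $\|\cdot\|_\infty$ is the operator norm. Nonnegative operators are understood to be bounded and self-adjoint, and a covariance is a nonnegative operator of finite trace. For probability measures $\mu,\nu$ on $H$ with finite second moments, $W^2(\mu,\nu)$ is the infimum of $\E\|X-Y\|^2$ over all couplings $X\sim\mu$, $Y\sim\nu$. A barycentre of covariances $S_1,\dots,S_n$ is a covariance $C$ that minimises $\sum_jW^2(N(0,C),N(0,S_j))$. For a random covariance $S$ the sum is replaced by an expectation. From optimal transport we use only that the infimum defining $W$ is attained and that $W$ is a metric \citep[Theorem 4.1 and Chapter 6]{villani2009}.

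\section{A short refutation of the injectivity conjecture}
\begin{thm}[\citealp{zemel2023}]
Suppose that the covariance $\Sigma$ has infinite rank. For every $n\ge2$, it is the unique barycentre of some injective covariances $S_1,\dots,S_n$. It is also the unique barycentre of a random covariance $S$ all of whose values are injective.
\end{thm}
The proof gives uniqueness among all probability measures with finite second moment, Gaussian or not.

The idea is to view $H$ as a space of functions $f(s,t)$ in such a way that the elements of $\ker\Sigma$ do not depend on $s$. Dividing a nonzero such element by a smooth function of $s$ that has a zero destroys square integrability. Multiplication by that function therefore cannot send a nonzero vector into $\ker\Sigma$.

\begin{lem}\label{lem:circle}
If $\Sigma$ has infinite rank, there are bounded operators $A$ and $B$ such that, for every $\theta\in\R$,
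\[
T_\theta=\I-A\cos\theta-B\sin\theta
\]
is nonnegative and injective, and $T_\theta\Sigma T_\theta$ is injective.
\end{lem}
\begin{proof}
In $L^2((0,2\pi)^2)$, the functions $f(s,t)$ that depend only on $t$ form a closed subspace of infinite dimension and infinite codimension. Choose inside it a closed subspace $K$ with $\dim K=\dim\ker\Sigma$. Both $K^\perp$ and $(\ker\Sigma)^\perp$ are infinite-dimensional, so by matching orthonormal bases we may assume that $H=L^2((0,2\pi)^2)$ and $\ker\Sigma=K$.

Let $A$ and $B$ be multiplication by $\cos s$ and by $\sin s$, so that
\[
(T_\theta f)(s,t)=\bigl(1-\cos(s-\theta)\bigr)f(s,t).
\]
The multiplier is bounded and almost everywhere positive, so $T_\theta$ is nonnegative and injective. If $T_\theta\Sigma T_\theta f=0$, then $T_\theta f$ lies in $\ker\Sigma$ and is thus a function $g(t)$. Hence
\[
\|f\|^2=\int_0^{2\pi}g(t)^2\dd t\;\int_0^{2\pi}\frac{\mathrm{d}s}{(1-\cos(s-\theta))^2}.
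\]
The last integral is infinite, by periodicity and because $0\le1-\cos u\le|u|$. Therefore $g=0$, and so $f=0$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\mu=N(0,\Sigma)$, and let $\mu_\theta=N(0,T_\theta\Sigma T_\theta)$ be its image under $T_\theta$. Let $\nu\ne\mu$ be any probability measure with finite second moment.

Fix $\theta$, write $T=T_\theta$, and take an optimal coupling $(Y,Z)$ of $\nu$ and $\mu_\theta$. Then $X=T^{-1}Z$ has law $\mu$.\footnote{The operator $T$ maps closed balls to weakly compact, hence closed, sets. Its range is therefore a Borel set, of full $\mu_\theta$-measure, on which $T^{-1}$ is measurable.} Expanding the squares gives
\begin{align*}
\|Y-TX\|^2-\|X-TX\|^2
&=\innprod{(\I-T)Y}{Y}-\innprod{(\I-T)X}{X}\\
&\quad+\innprod{T(Y-X)}{Y-X}.
\end{align*}
Take expectations. On the left, $\E\|Y-TX\|^2=W^2(\nu,\mu_\theta)$ and $\E\|X-TX\|^2\ge W^2(\mu,\mu_\theta)$. The last term on the right has strictly positive expectation, because $T$ is nonnegative and injective, and $\nu\ne\mu$ forces $\mathbb P(Y\ne X)>0$. Consequently
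\begin{equation}\label{eq:gap}
W^2(\nu,\mu_\theta)-W^2(\mu,\mu_\theta)>a\cos\theta+b\sin\theta,
\end{equation}
where $a=\int\innprod{Ax}{x}\dd(\nu-\mu)(x)$ and $b=\int\innprod{Bx}{x}\dd(\nu-\mu)(x)$ do not depend on $\theta$.

For $n\ge2$, the right-hand side of \eqref{eq:gap} sums to zero over the angles $\theta_j=2\pi j/n$, $j=1,\dots,n$. Thus
\[
\sum_{j=1}^nW^2(\nu,\mu_{\theta_j})>\sum_{j=1}^nW^2(\mu,\mu_{\theta_j}),
\]
and $\Sigma$ is the unique barycentre of the covariances $S_j=T_{\theta_j}\Sigma T_{\theta_j}$, which are injective by Lemma~\ref{lem:circle}. Integrating \eqref{eq:gap} over $[0,2\pi)$ instead\footnote{Both terms on the left of \eqref{eq:gap} are continuous and periodic in $\theta$, since $W^2(\mu_\theta,\mu_\phi)\le\|T_\theta-T_\phi\|_\infty^2\tr\Sigma$.} gives the same conclusion for $S=T_\Theta\Sigma T_\Theta$, with $\Theta$ uniform on $[0,2\pi)$.
\end{proof}

\begin{rem}
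The $S_j$ above are distinct, and the law of $S$ has no atoms. Indeed, the operators $T_\theta$ commute, so for distinct $\theta,\phi\in[0,2\pi)$,
\[
\tr\bigl[(T_\theta-T_\phi)(T_\theta\Sigma T_\theta-T_\phi\Sigma T_\phi)\bigr]
=\tr\bigl[(T_\theta-T_\phi)^2(T_\theta+T_\phi)\Sigma\bigr].
\]
This is positive, because $\Sigma\ne0$ and the operator in front of it is multiplication by an almost everywhere positive function.

For comparison, the population example in \cite{zemel2023} takes $T=\I+\alpha(F+F^*)$, with $\alpha$ a nonzero symmetric random variable in $[-1/2,1/2]$. When $\ker\Sigma\ne\{0\}$, that example has to be restricted to the two values $\alpha=\pm1/2$. For $|\alpha|<1/2$ we have $\|T-\I\|_\infty<1$, so $T$ is invertible and $T\Sigma T$ has the nontrivial kernel $T^{-1}(\ker\Sigma)$. The restriction does not affect the statement of the theorem.
\end{rem}

\end{document}
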